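# Visible Returns: Adaptation to Unknown Moments in Heavy-Tailed Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Do and Nguyen showed that a condition on the optimal reward law, called visibility, decides when a heavy-tailed bandit learner can dispense with moment parameters. We find the corresponding condition for episodic reinforcement learning. Visibility of every reward and every Bellman update leaves an exploration cost exponential in the episode length. Visibility of a single law, the total return of an optimal policy, removes that cost. Under this condition one polynomial-time learner, given no reward scale, range or tail exponent, attains the known-parameter minimax regret up to logarithms at every exponent. When the optimal policy is unique, the same learner has logarithmic regret from a first moment alone. With any higher moment, the coefficient is nearly linear in the size of the process. For the variance benchmark, a law-by-law converse shows that the condition, and the dependence on the size and on the visibility constants, are optimal up to a logarithm.

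## 1 Introduction

A learner that abandons an action must trust that little of its value lies in outcomes it has missed. A known moment bound justifies this trust (Bubeck et al., 2013). Without one, the known-parameter regret is unattainable in general (Genalti et al., 2024), and a COLT open problem asked for the weakest assumption that restores it (Genalti and Metelli, 2025). For the logarithmic benchmark in bandits, Do and Nguyen (2026) gave an answer. The optimal reward law must be *visible*: the mean carried by a rare event must be comparable to the standard error of a sample that misses it.

This paper answers the same question for Markov decision processes (MDPs) with $S$ states, $A$ actions and $H$ steps per episode. The bandit theorem suggests two routes. One treats the $A^{SH}$ deterministic policies as arms, at exponential cost. The other assumes visibility at every state and action and applies dynamic programming. We show that the second assumption also forces an exponential cost, because a chain of ordinary transitions can produce an extremely rare payoff.

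The right condition is visibility of the optimal policy's *total return*. It constrains no individual reward, so it provides no confidence interval for any state-action pair. We show that it nevertheless allows learning at a cost nearly linear in $N=SAH$.

### 1.1 Our results

**The frontier.** Suppose the optimal return has visibility constants $(a,q)$. Let $\sigma_\varepsilon$ bound the $L^{1+\varepsilon}$ distance between any policy's return and the optimal value, and put $\gamma_\varepsilon=\varepsilon/(1+\varepsilon)$. Our learner, VR-Duel (visible-return duel), receives $(a,q)$ and the number of episodes $T$. At every $\varepsilon\in(0,1]$ and every $T$, its regret is
$$
\widetilde O\bigl((1+a+q^{-1/2})\,\sigma_\varepsilon N^{\gamma_\varepsilon}T^{1-\gamma_\varepsilon}\bigr).
$$
Knowing $(\varepsilon,\sigma_\varepsilon)$ would not improve the powers of $N$ and $T$ (Proposition 8).

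If the optimal policy has gap $\Delta>0$, the regret is also $O(\log T)$, even when the rewards are merely integrable. With finite variance the coefficient is of order $N(a^2+1/q)\sigma_1^2/\Delta$, up to a logarithm independent of $T$. This order is necessary. Moreover, a learner with a given coefficient suffers polynomial regret on some MDP for each return law outside the corresponding visibility class. These statements form Theorem 3.

**A self-normalized regret bound.** The main step needs no higher moment. Let $Y_t$ be the optimal value minus the return of episode $t$. Theorem 5 gives an exploration rule for which, with high probability,
$$
\sum_tY_t\le\widetilde O\bigl((1+a+q^{-1/2})\sqrt N\bigr)\Bigl(\sum_tY_t^2\Bigr)^{1/2}.
$$
It holds with a smaller norm that covers all exponents at once. Only the optimal value is unknown in this inequality, so it also serves as a test that tells the learner when to stop exploring.

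**Local conditions.** Theorem 7 shows that visibility of all rewards and Bellman updates is neither sufficient nor necessary for these guarantees.

### 1.2 Related work

**Adaptation to unknown moments.** Genalti and Metelli (2026) determine the price of adaptation in bandits when nothing further is assumed. Visibility, exploration budgets and the conditioning argument in our converse are due to Do and Nguyen (2026). For $S=H=1$ their upper bound is sharper than ours: it is arm-specific and has one logarithm fewer.

**Heavy-tailed reinforcement learning.** Zhuang and Sui (2021) and Huang et al. (2023) obtain worst-case bounds from known moment parameters of the individual rewards. With unknown transitions, Chen et al. (2026) obtain $O(\log^2T)$ stochastic regret, using the moment parameters and a tail-sign condition on every loss. The ensemble method of Cassel and Rosenberg (2026) needs no variance bound when losses are nonnegative and have finite variance. We know of no earlier MDP learner that reaches the known-parameter rate, without the parameters, for unbounded rewards of both signs.

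**Techniques.** Several ingredients come from earlier work.

- Doubling batches and the union bound over count profiles are due to Zhang et al. (2024).
- Adding the accumulated reward to the state is standard in risk-sensitive control (Bäuerle and Rieder, 2014). Wang et al. (2023) combine it with an optimistic initial offset.
- Bonuses inversely proportional to the count appear in Lee and Oh (2025), exponential Bellman equations in Fei et al. (2021), and step approximations of monotone value functions in Halman et al. (2009).
- Testing one candidate against all rivals follows Karnin (2016) and Dann et al. (2023).
- Our hard instances adapt the tree construction of Domingues et al. (2021).

## 2 Model, visibility and budget

An episode starts from a fixed state $s_1$ and lasts $H$ steps. There are at most $S$ states. Each pair $(h,s)$ offers a known nonempty set of at most $A$ actions, where $A\ge2$. Using the triple $x=(h,s,i)$ produces a reward and a next state $(r,s')$, drawn independently from an unknown law $P_x$ with $\mathbb E|r|<\infty$. The return $G$ is the sum of the $H$ rewards. Throughout, $N=SAH$ and $C$ denotes a universal constant.

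A *policy* may randomize and use the history. A *plan* is a deterministic Markov policy. Let $\mu^\star$ be the optimal expected return, fix an optimal plan $\pi^\star$, and let $\nu^\star$ be its return law. By changing $\pi^\star$ at unreached states, we may assume it is optimal from every $(h,s)$. Over $T\ge3$ episodes with returns $G_t$, put
$$
Y_t=\mu^\star-G_t,\qquad R_T=\mathbb E\sum_{t\le T}Y_t.
$$

A *junction* is a pair $(h,s)$ with at least two actions. Let $\mathcal S^\star$ be the set of junctions that $\pi^\star$ reaches with positive probability. We assume it is nonempty, since otherwise there is no regret. The gap $\Delta\ge0$ is the smallest loss in expected return among plans that differ from $\pi^\star$ somewhere on $\mathcal S^\star$. Thus $\Delta>0$ is the analogue of a unique optimal arm, and every plan loses either $0$ or at least $\Delta$.

For a law of $X$ with mean $\mu$ and a set $E$ of positive probability, write
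$$
p=\mathbb P[X\notin E],\quad \mu_E=\mathbb E[X\mid X\in E],\quad b_E=(1-p)(\mu-\mu_E),\quad v_E=(1-p)\operatorname{Var}[X\mid X\in E].
$$

**Definition 1 (Visibility; Do and Nguyen, 2026).** For $a\ge0$ and $0<q\le1/2$, the class $\mathrm{VCV}(a,q)$ consists of the integrable laws with $b_E\le a\sqrt{pv_E}$ whenever $0<p\le q$ and $v_E<\infty$.

The class is preserved by increasing affine maps. With $Y=\mu^\star-G$ and suprema over all policies, define
$$
\sigma_\varepsilon=\sup_\pi\bigl(\mathbb E_\pi|Y|^{1+\varepsilon}\bigr)^{\frac1{1+\varepsilon}},\qquad
\phi(M)=\sup_\pi\mathbb E_\pi\min\Bigl\{\frac{Y^2}M,|Y|\Bigr\},\qquad
\omega(\lambda)=\inf_{M>0}\{\lambda M+\phi(M)\}.
$$
The modulus $\omega$ is nondecreasing, and
$$
\omega(\lambda)\le2\sigma_\varepsilon\lambda^{\gamma_\varepsilon},\qquad\omega(\lambda)\to0\quad(\lambda\downarrow0).\tag{2.1}
$$
The first statement follows from $\phi(M)\le\sigma_\varepsilon^{1+\varepsilon}M^{-\varepsilon}$. For the second, draw one reward $r_x$ for each triple in advance. Under every policy $|Y|\le|\mu^\star|+\sum_x|r_x|$, so $\phi(M)\to0$ as $M\to\infty$ by dominated convergence.

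**Definition 2 (Budget).** A learner for size $(S,A,H)$ has budget $D>0$ if $R_T\le D\sigma_1^2\Delta^{-1}\log T$ for all $T\ge3$, on every MDP with $\Delta>0$, $\sigma_1<\infty$ and a deterministic optimal return.

## 3 The frontier

**Theorem 3 (Return frontier).** Let $a\ge0$, $0<q\le1/2$ and $\kappa=108+32a+6q^{-1/2}$. In parts (ii) and (iii), assume $S\ge2$ and $H\ge2\log_2S$.

*(i) Achievability.* Let $\nu^\star\in\mathrm{VCV}(a,q)$. VR-Duel with inputs $(a,q,T)$ uses $\operatorname{poly}(N,T)$ arithmetic operations. For every $\varepsilon\in(0,1]$ with $\sigma_\varepsilon<\infty$,
$$
R_T\le C\kappa\,\sigma_\varepsilon\bigl(N\log^2(NT)\bigr)^{\gamma_\varepsilon}T^{1-\gamma_\varepsilon}.\tag{3.1}
$$
If $\Delta>0$, then also
$$
R_T\le C\Delta\,\Lambda_\varepsilon\log\Lambda_\varepsilon\,\log(NT),\qquad
\Lambda_\varepsilon=N\Bigl(\frac{100\kappa\sigma_\varepsilon}\Delta\Bigr)^{1/\gamma_\varepsilon},\tag{3.2}
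$$
and $R_T=O(\log T)$ even if every $\sigma_\varepsilon$ is infinite.

*(ii) Law-by-law converse.* Let a learner have budget $D$. Take an integrable law $\nu$ and a set $E$ with $0<p<1$, $v_E<\infty$ and $b_E>0$. Put
$$
\eta=\frac{16D}N\Bigl(\frac p{1-p}+\frac{4pv_E}{b_E^2}\Bigr).
$$
Some MDP with optimal return law $\nu$ and gap $\Delta=b_E/[2(1-p)]$ has $R_T\ge\frac\Delta4T^{1-\eta}$ for infinitely many $T$. Every law outside
$$
\mathrm{VCV}\Bigl(16\sqrt{D/N},\ \min\Bigl\{\frac12,\frac N{128D}\Bigr\}\Bigr)
$$
admits such a set with $\eta<1/2$.

*(iii) Exchange.* Suppose a learner with budget $D$ has $R_T=o(T^\delta)$ for all $\delta>0$ on every MDP with $\Delta>0$ and $\nu^\star\in\mathrm{VCV}(a,q)$. Then
$$
D\ge\frac N{64}\max\Bigl\{a^2,\frac2q\Bigr\}.
$$

At $\varepsilon=1$, the coefficient of $\log T$ in (3.2) is of order $N(a^2+1/q)\sigma_1^2\Delta^{-1}\log\Lambda_1$. It matches (iii) up to the factor $\log\Lambda_1$.

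*Proof of (ii).* Put $k=\lfloor\log_2(S-1)\rfloor\le H/2$. The first $k$ steps are binary choices that select one of $2^k\ge S/2$ states. At each later step one action waits in that state and the other $A-1$ actions are *exits*. At step $H$ all actions are exits. An exit pays a reward and leads to a sink with a single action, and all other rewards are zero. The number $K$ of exits satisfies $N/8\le K-1<N$.

In $\mathcal M_0$, exit $0$ pays $(\mu+\mu_E)/2$ and every other exit has law $\nu(\cdot\mid E)$. This MDP has gap $\Delta$ and $\sigma_1^2=\Delta^2+v_E/(1-p)$. By the budget, some exit $j\ne0$ is used in expectation at most
$$
n_T=\frac{8D}N\Bigl(1+\frac{4(1-p)v_E}{b_E^2}\Bigr)\log T
$$
times. It is therefore used at most $2n_T$ times with probability at least $1/2$.

Let $\mathcal M_j$ give exit $j$ the law $\nu$, which makes it optimal with gap $\Delta$. On histories possible under $\mathcal M_0$, each use of $j$ multiplies the likelihood ratio by $1-p$. So under $\mathcal M_j$ the same event has probability at least $\frac12(1-p)^{2n_T}\ge\frac12T^{-\eta}$, where we used $\log\frac1{1-p}\le\frac p{1-p}$. Once $2n_T\le T/2$, this gives $R_T\ge\frac\Delta4T^{1-\eta}$. Some $j$ occurs for infinitely many $T$.

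If $E$ violates the displayed visibility condition, the first term of $\eta$ is at most $1/4$ and the second is below $1/4$. ∎

*Proof of (iii).* By (ii), every $\nu\in\mathrm{VCV}(a,q)$ and every set $E$ as in (ii) must give $\eta\ge1$. We use two families from Do and Nguyen (2026).

For $p>q$, the Bernoulli$(p)$ law is visible, since only its lower atom can be omitted. Taking $E=\{0\}$ and $p\downarrow q$ gives $D\ge N(1-q)/(16q)\ge N/(32q)$.

For $a>0$, let
$$
\nu=(1-p)\bigl(\tfrac34\delta_0+\tfrac14\delta_{-1}\bigr)+p\,\delta_y,\qquad y=-\frac14+\frac{\sqrt3\,a}{4\sqrt{p(1-p)}}.
$$
For small $p$ the atom at $0$ cannot be omitted and the mean lies in $(-1,0)$. Omitting $\{-1\}$ or $\{-1,y\}$ gives $b_E<0$, and omitting $\{y\}$ gives $b_E=a\sqrt{pv_E}$. Hence $\nu$ is visible, and $p\downarrow0$ gives $D\ge Na^2/64$. ∎

Part (i) is proved at the end of the next section.

## 4 One learner for every exponent

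VR-Duel has three layers. A *planner* optimizes a bounded utility of the return. An *explorer* chooses utilities from the data so as to compete with $\mu^\star$. A *duel* decides when exploration can stop.

Set $L=\lceil13\log(NT)\rceil$ and $m=(H+1)T$. The learner proceeds in stages $J=1,2,\ldots$, each starting with no data. In stage $J$,
$$
n=\min\{2^JL,T\},\qquad d=135NJL.
$$
A *restriction* either leaves the MDP unchanged or forces one action at one junction. A *menu* is a nonempty set of at most $N$ restrictions. It *covers* $\pi^\star$ if $\pi^\star$ obeys one of them. The planner and the explorer receive a menu, and each of their episodes obeys a restriction chosen from it beforehand.

**The planner.** Let $\Gamma$ be $\mathbb R$ or $\mathbb Z$. The planner sees rewards in $\Gamma$, possibly negated or rounded by its caller. A *step function* $f:\Gamma\to[0,1]$ is constant on each of finitely many intervals, its pieces, which may be single points. Write $f^\uparrow(c)=\max_{y\le c}f(y)$, let $\lceil\cdot\rceil_m$ round up to a multiple of $1/m$, and define
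$$
\operatorname{dip}(f)=\sup_{c\in\Gamma}\sum_{y\in\Gamma,\,y>c}\bigl(f(c)-f(y)\bigr)^+,\qquad
\mathcal Rf=\min\bigl\{\lceil f^\uparrow\rceil_m,\ \lceil f\rceil_m+1/m\bigr\}.
$$
The dip measures the failure of monotonicity. The rounding $\mathcal R$ keeps the number of pieces polynomial.

The planner is given a step function $u$, the utility. It splits the observations of each triple into consecutive batches of sizes $L,2L,4L,\ldots$. Before each episode, for each restriction, it sets $V_{H+1}(s,c)=u(c)$ and computes backward
$$
Q_{(h,s,i)}(c)=\min\Bigl\{1,\ \frac1\ell\sum_{(r,s')}V_{h+1}(s',c+r)+\frac L\ell\Bigr\},\qquad
V_h(s,\cdot)=\mathcal R\Bigl[\max_iQ_{(h,s,i)}\Bigr].
$$
The sum runs over the latest complete batch of the triple, whose size is $\ell$. If there is none, $Q=1$. The maximum runs over the actions that the restriction allows.

The index $I_t(c)$ is the largest value of $V_1(s_1,c)$ over the menu. The caller picks an offset $c_t\in\Gamma\cup\{-\infty\}$ using the past, and functions are extended to $-\infty$ by their limits. The planner adopts a restriction attaining $I_t(c_t)$. At each step it maximizes $Q(c)$, where $c$ is $c_t$ plus the rewards collected so far in the episode.

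**Theorem 4 (Planner).** Suppose $u$ has at most $2m+1$ pieces, $\operatorname{dip}(u)\le2m$, and the menu covers $\pi^\star$. With probability at least $1-T^{-3}$, for all $t\le n$ and all $c$,
$$
I_t(c)\ge-\log\mathbb E_{\pi^\star}e^{-u(c+G)},\qquad
\sum_{k\le t}\bigl(e^{2I_k(c_k)}-e^{2u(c_k+G_k)}\bigr)\le d.\tag{4.1}
$$
Returns here are sums of the rewards that the planner sees. Optimality of $\pi^\star$ is not used.

The proof is in Appendix A. The error $d$ will be multiplied by a clipping level that grows with $T$. It therefore enters the leading term of the regret, and must be nearly linear in $N$.

**The explorer.** Let $\bar x$ denote $x$ clipped to $[-1,1]$, and put
$$
\psi(x)=\bar x+(a+2)\bar x^2,\qquad b=3(a+3),\qquad n_0=\lceil16d/q\rceil.
$$
Every call to the planner starts with no data.

1. *Range.* Run the planner for $n_0$ episodes with $\Gamma=\mathbb R$ and $u=\mathbf1_{[0,\infty)}$. Take for $c_t$ the least $c\ge-\infty$ with $I_t(c)\ge q/4$. Repeat with negated rewards. Let $z_+$ and $z_-$ be the $d$th largest and $d$th smallest of the $2n_0$ true returns.
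2. *First scale.* Put $M=z_+-z_-$. If this is zero, play arbitrarily within the menu until a return $G\ne z_+$ appears, and put $M=|G-z_+|/d$.
3. *Phase.* In episode $k$, let $z_k$ be the point of $[z_+-M,\,z_-+M]$ nearest to $G_{k-1}$, and write $Z_k=G_k-z_k$. Run the planner on $\Gamma=\mathbb Z$ with rewards $\lfloor mr/M\rfloor$, offsets $\lfloor-mz_k/M\rfloor$ and utility
$$
u(c)=\log\frac{4/3}{1-\psi(c/m)/b}.
$$
4. *Rescale.* End the phase once its episodes satisfy $\sum_k\min\{Z_k^2/M^2,1\}\ge d$. With $O=\sum_k(|Z_k|-M)^+$, replace $M$ by $\max\{2M,O/d\}$ and start a new phase.

For $y\in\mathbb R^t$, define
$$
\|y\|_{(d)}=\max\bigl\{\langle w,y\rangle:\|w\|_\infty\le1,\ \|w\|_2^2\le d\bigr\}.
$$
This is the interpolation norm between $\ell^1$ and $\ell^2$ used by Montgomery-Smith (1990), and it can be computed by sorting. It dominates the sum of any $d$ of the $|y_k|$. Also
$$
\|y\|_{(d)}\le\sqrt d\,\|y\|_2,\qquad\|y\|_1\le\max\{1,\sqrt{t/d}\}\,\|y\|_{(d)}.\tag{4.2}
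$$

**Theorem 5 (Self-normalized regret).** Suppose $\nu^\star\in\mathrm{VCV}(a,q)$ and the menu covers $\pi^\star$. With probability at least $1-1/T$, the explorer satisfies
$$
\sum_{k\le t}Y_k\le\kappa\,\|(Y_1,\ldots,Y_t)\|_{(d)}\qquad\text{for all }t\le n.
$$

The proof is in Appendix B. Visibility makes $\psi$ optimistic for the optimal return at every center and scale that the explorer uses.

**The duel.** A stage has two parts.

1. *Proposal.* Run the explorer without restriction for $n$ episodes. Build a candidate plan $\hat\pi$ and a set $\hat{\mathcal S}$ for $h=1,\ldots,H$ in turn. Consider the episodes whose first $h-1$ actions agree with $\hat\pi$. Add to $\hat{\mathcal S}$ each junction $(h,s)$ they visit, and let $\hat\pi$ take their most frequent action there. Elsewhere $\hat\pi$ is arbitrary. If $\hat{\mathcal S}$ is empty, end the stage.
2. *Duel.* Copy the $n$ proposal returns into each of two ledgers, and let $\theta$ always denote the larger ledger average. Start a new explorer, the *challenger*. Its menu consists of all restrictions that force, at one junction of $\hat{\mathcal S}$, an action different from that of $\hat\pi$. After $t$ challenger episodes with returns $G_1,\ldots,G_t$, put
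$$
f_t(v)=\sum_{k\le t}(v-G_k)-\kappa\,\|(v-G_k)_{k\le t}\|_{(d)}.
$$
If $t\ge4\kappa^2d$ and $f_t(\theta)>0$, play $\hat\pi$ twice and enter one return in each ledger. Otherwise play one challenger episode. Repeat.

The stage ends when an $(n+1)$th challenger episode is called for, or after a pair in which $\hat\pi$ meets a junction outside $\hat{\mathcal S}$. The second ledger prevents a single large loss from restarting the challenger.

**Theorem 6 (VR-Duel).** Let $\nu^\star\in\mathrm{VCV}(a,q)$ and $\Omega_J=2^JL\,\omega(135NJ2^{-J})$. Let $J_T$ be the least $J\ge1$ with $2^JL\ge T$. If $\Delta>0$, let $J^\star$ be the least $J\ge1$ with $50\kappa\,\omega(135NJ2^{-J})\le\Delta$, and otherwise let $J^\star=\infty$. With $\bar J=\min\{J_T,J^\star\}$,
$$
R_T\le45\kappa\sum_{J=1}^{\bar J}\Omega_J.
$$

The proof is in Appendix C.

*Proof of Theorem 3(i).* If $\Delta>0$, then $J^\star$ is finite by (2.1) and does not depend on $T$. Hence $R_T=O(L)=O(\log T)$.

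For any $J_0$, (2.1) and a geometric sum of ratio at least $\sqrt2$ give
$$
\sum_{J\le J_0}\Omega_J\le7\sigma_\varepsilon L\,2^{J_0}\bigl(135NJ_02^{-J_0}\bigr)^{\gamma_\varepsilon}.
$$
If $T>L$, take $J_0=J_T$. Then $2^{J_0}L\le2T$, and (3.1) follows. If $T\le L$, it follows from $R_T\le\sigma_\varepsilon T$.

For (3.2), take the least $J_0$ with $2^{J_0}/J_0\ge135\Lambda_\varepsilon$. Then $J^\star\le J_0$ by (2.1), so $R_T\le4\Delta L2^{J_0}$. Finally $2^{J_0}\le C\Lambda_\varepsilon\log\Lambda_\varepsilon$.

Each backup averages at most $T$ shifted step functions, each with at most $6m^3$ pieces (Lemma 9). The running time is therefore polynomial. ∎

## 5 Local visibility

Let $\mu^\star_h(s)$ be the optimal value from $(h,s)$. Call an MDP *locally visible* with constants $(a,q)$ if, under every $P_x$, the laws of $r$ and of $r+\mu^\star_{h+1}(s')$ lie in $\mathrm{VCV}(a,q)$.

**Theorem 7 (Separation).** *(i)* For $S=A=2$ and every $H\ge2$, there is a locally visible MDP with constants $(0,1/4)$ on which every learner with budget $D$ has
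$$
R_T\ge\tfrac14\,T^{1-12D2^{-H}}\qquad\text{whenever }8D\log T\le T.
$$
*(ii)* For every $(a,q)$, some MDP with $\nu^\star\in\mathrm{VCV}(\sqrt{3/2},1/4)$ is not locally visible with constants $(a,q)$.

*Proof.* (i) At step $1$, one action pays $1$ and leads to a sink. The other enters a corridor. At each of the steps $2,\ldots,H-1$, the corridor falls into the sink with probability $1/2$. At step $H$ it pays $0$ or $2^H$ with equal probability. There are no other rewards or choices. The corridor has value $2$. Every local law is constant or uniform on two points, and so lies in $\mathrm{VCV}(0,1/4)$.

Replace the final reward by $0$. The new MDP has a deterministic optimal return and $\Delta=\sigma_1=1$. By the budget and Markov's inequality, with probability at least $1/2$ the learner enters the corridor at most $4D\log T\le T/2$ times and completes it at most $2^{4-H}D\log T$ times. Each completion multiplies the likelihood ratio by $1/2$. In the original MDP this event therefore has probability at least $\frac12T^{-12D2^{-H}}$, and each episode that avoids the corridor costs $1$.

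(ii) Let the optimal plan collect independent rewards $X$ and $-X'$, where $X$ and $X'$ are Bernoulli$(q)$. Its return is symmetric, hence in $\mathrm{VCV}(\sqrt{3/2},1/4)$ (Do and Nguyen, 2026). For the first reward, $E=\{0\}$ gives $v_E=0<b_E$. ∎

Logarithmic regret on all locally visible MDPs thus requires a budget of at least $2^H/12$.

## 6 Consequences and conclusion

**Proposition 8 (Worst case).** Let $S\ge2$, $H\ge2\log_2S$, $T\ge N$ and $\varepsilon\in(0,1]$. Every learner, even one that knows $(\varepsilon,\sigma_\varepsilon)$, has $R_T\ge\frac1{50}\sigma_\varepsilon N^{\gamma_\varepsilon}T^{1-\gamma_\varepsilon}$ on some MDP with $\sigma_\varepsilon>0$ and a deterministic optimal return.

*Proof.* Use the $K$ exits of Section 3 and put $p=K/(8T)$. In the reference MDP every exit pays $-1$ with probability $p$ and $0$ otherwise. The expected number of losses is $K/8$, and at most one exit is used more than $T/2$ times. So for some exit $j$, with probability at least $1-\frac18-\frac1K\ge\frac38$, it shows no loss and is used at most $T/2$ times.

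This event is at least as likely when exit $j$ always pays $0$. That MDP has $\sigma_\varepsilon=p^{1-\gamma_\varepsilon}$ and $R_T\ge\frac3{16}pT$. Now use $p\ge N/(64T)$. ∎

Point masses belong to every visibility class, so (3.1) is minimax optimal on each class up to $\kappa$ and logarithms.

**Examples.** Do and Nguyen (2026) give uniform visibility constants for all integrable symmetric laws, and for translated Pareto laws with tail index in $[3/2,2)$. Theorem 3 applies whenever the optimal return has one of these forms, whatever the other policies do. Potential-based reward shaping with zero terminal potential (Ng et al., 1999) shifts all returns by one constant. It changes neither our assumption nor our bounds, although it can make individual rewards arbitrarily large.

**Conclusion.** Among assumptions on the optimal return law, visibility marks the limit of adaptation in episodic reinforcement learning, up to the factor $\log\Lambda_1$. Three questions are left. Can that factor be removed? Can the single gap $\Delta$ in (3.2) be refined to a sum over triples? For stationary MDPs, can $SAH$ be replaced by $SA$?

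## Appendix A. Proof of Theorem 4

We use $NT\ge6$ and $m\le NT$. Directly from its definition, $f\le\mathcal Rf\le\min\{1,f+2/m\}$.

**Lemma 9 (Few pieces).** Under the hypotheses on $u$, every $V_h(s,\cdot)$ has at most $6m^3$ pieces, whatever the data.

*Proof.* The bound $\operatorname{dip}\le2m$ is preserved by shifts, by averages and by the maps $f\mapsto\min\{1,f+\text{const}\}$. It is preserved by pointwise maxima too: at $c$, use the function that attains the maximum.

It is also preserved by $\mathcal R$. Let $y>c$. If $\mathcal Rf(y)=\lceil f^\uparrow(y)\rceil_m$, then $\mathcal Rf(y)\ge\mathcal Rf(c)$. Otherwise $\mathcal Rf(y)\ge f(y)+1/m$, while $\mathcal Rf(c)\le f^\uparrow(c)+1/m$. In both cases
$$
(\mathcal Rf(c)-\mathcal Rf(y))^+\le(f^\uparrow(c)-f(y))^+.
$$
Since $f^\uparrow(c)=f(c')$ for some $c'\le c$, the sum over $y$ is at most $\operatorname{dip}(f)$.

Thus for $h\le H$, the function $g=V_h(s,\cdot)$ has dip at most $2m$ and values in $\{0,1/m,\ldots,1\}$. Its running maximum $g^\uparrow$ has at most $m+1$ pieces. Take finitely many points of one piece at which $g<g^\uparrow$. The value of $g^\uparrow$ on that piece is attained by $g$ to the left of all of them, and each adds at least $1/m$ to the dip sum there. So each piece has at most $2m^2$ such points, and a piece of value $0$ has none. Hence $g$ has at most $m+1+4m^3\le6m^3$ pieces. ∎

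**Lemma 10 (All shifts at once).** Suppose each $f(s,\cdot):\Gamma\to[0,1]$ has total variation at most $6m^3$, and write $f_c(r,s)=f(s,c+r)$. Let $\hat P$ be the empirical law of $\ell\le T$ independent draws from $P$. There is a random variable $\xi\ge0$ with $\mathbb Ee^\xi\le(NT)^8$ and
$$
\hat Pf_c\le\log Pe^{f_c}+\xi/\ell\qquad\text{for all }c\in\Gamma\cup\{-\infty\}.
$$

*Proof.* Let $g(s,y)$ be the variation of $f(s,\cdot)$ on $(-\infty,y]$. The map $c\mapsto Pg_c$ is nondecreasing with values in $[0,6m^3]$. So the level sets of $\lfloor\ell Pg_c\rfloor$ form at most $6m^3\ell+1$ intervals.

On such an interval $I$, put $f_I=\sup_{c\in I}f_c$. For $c\in I$,
$$
0\le f_I-f_c\le\sup_{c'\in I}g_{c'}-\inf_{c'\in I}g_{c'}.
$$
The right side has $P$-mean at most $1/\ell$ by monotone convergence. Hence $\log Pe^{f_I}\le\log Pe^{f_c}+e/\ell$.

The variable $\xi_I=\ell(\hat Pf_I-\log Pe^{f_I})$ satisfies $\mathbb Ee^{\xi_I}=1$. Take $\xi=(e+\max_I\xi_I)^+$. Then $\mathbb Ee^\xi\le1+e^e(6m^3T+1)\le(NT)^8$. The case $c=-\infty$ follows by bounded convergence. ∎

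*Proof of Theorem 4.* Assign to each triple, in advance, an independent sequence of draws from $P_x$. In $n$ episodes a triple completes at most $\min\{J,T\}$ batches, each of size at most $T$. Only these batches are considered below.

**Optimism.** Let $W_h(s,c)=-\log\mathbb E_{\pi^\star}[e^{-u(c+r_h+\cdots+r_H)}\mid s_h=s]\in[0,1]$. Its variation in $c$ is at most $e$ times that of $u$, hence at most $6m^3$.

Apply Lemma 10 to $1-W_{h+1}$ and to each batch of each triple $x=(h,s,\pi^\star(h,s))$. Except with probability $(NT)^9e^{-L}\le(NT)^{-4}$, all the resulting variables $\xi$ are at most $L$. Then
$$
\hat P(W_{h+1})_c+L/\ell\ \ge\ -\log P_xe^{-(W_{h+1})_c}=W_h(s,c).
$$
For a restriction obeyed by $\pi^\star$, backward induction gives $V_h\ge W_h$. This is the first claim of (4.1).

**Total estimation error.** We use the profile argument of Zhang et al. (2024). A *profile* lists the number of completed batches of every triple. The profiles of a run lie on a path that starts at zero and raises one coordinate at a time. There are at most $N^{NJ}$ maximal paths, each containing at most $NT+1$ profiles.

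Fix a path. For a fixed profile and restriction, $V_{h+1}$ depends only on the sequences assigned to steps after $h$. Condition on those sequences and apply Lemma 10 to batch $j$ of a triple $x$ at step $h$. Let $\xi_{x,j}$ be the maximum of the resulting variables over the profiles on the path and the restrictions in the menu. Its conditional exponential moment is at most $N(NT+1)(NT)^8\le(NT)^{10}$.

The variables $\xi_{x,j}$ of step $h$ are conditionally independent, because their batches are disjoint. Integrating out steps $1,2,\ldots,H$ in turn gives
$$
\mathbb E\exp\sum_{x,j}\xi_{x,j}\le(NT)^{10NJ}.
$$
By Markov's inequality and a union bound, every path satisfies $\sum_{x,j}\xi_{x,j}\le2NJL$, except with probability $(NT)^{11NJ}e^{-2NJL}\le e^{-L}$.

**One step.** Consider a step of an episode. Let $X=V_h(s,c)$ and $X'=V_{h+1}(s',c+r)$ be the values before and after it. Let $y$ be the conditional mean of $e^{X'}$ given the history and the action. Then $X\le\log y+\varsigma$, where
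$$
\varsigma=\begin{cases}1&\text{if the triple $x$ used has no complete batch,}\\(\xi_{x,j}+L)/\ell+2/m&\text{if its latest batch is $j$, of size $\ell$.}\end{cases}
$$
The first case occurs at most $L$ times per triple, and a batch of size $\ell$ serves at most $2\ell$ visits. Hence
$$
\sum\varsigma\le NL+2(2NJL+NJL)+2\le8NJL.
$$
Since $X$ and $\log y$ lie in $[0,1]$, we also have $e^{2X}\le y^2+2e^2\varsigma$.

**Summation.** The map $z\mapsto\exp(-z^2/(2e^2))$ is concave on $[0,e]$. By Jensen's inequality, the exponential of the running sum of $(y^2-e^{2X'})/(2e^2)$ is a supermartingale. By Ville's inequality, all partial sums of $y^2-e^{2X'}$ are at most $2e^2L$, except with probability $e^{-L}$.

Within each episode the terms $e^{2X}-e^{2X'}$ telescope. The sum in (4.1) is therefore at most $2e^2(8NJL+L)\le d$. The total failure probability is at most $3(NT)^{-4}\le T^{-3}$. ∎

## Appendix B. Proof of Theorem 5

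Both utilities meet the hypotheses of Theorem 4. The indicator has two pieces and dip zero. Its index is a nondecreasing right-continuous step function that reaches $1$, so the least $c$ in step 1 exists. The phase utility takes values in $[0,\log2]$ because $|\psi|\le b/3$. It is constant on $c\le-m$, and constant and maximal on $c\ge m$. So it has at most $2m+1$ pieces and dip at most $2m$.

There are at most $T+2$ calls to the planner. Hence (4.1) holds in all of them with probability at least $1-1/T$, and we work on this event.

Fix $t\le n$, and put $B=\|(Y_1,\ldots,Y_t)\|_{(d)}$ and $\beta=B/d$. Since $2n_0\le33d/q$, (4.2) shows that the range episodes contribute at most $6q^{-1/2}B$ to $\sum_{k\le t}Y_k$. We may therefore assume $t>2n_0$.

**The range.** Choose $g$ with $\nu^\star(G\ge g)\ge q/2\ge\nu^\star(G>g)$. In the first call, (4.1) gives
$$
I_k(-g)\ge-\log\bigl(1-(1-e^{-1})q/2\bigr)\ge q/4,
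$$
so $c_k\le-g$. If $n'$ of these $n_0$ returns are at least $g$, the second part of (4.1) gives $n_0q/2-(e^2-1)n'\le d$. Thus $n'\ge d$ and $z_+\ge g$. The second call treats the lower tail in the same way, and so
$$
\nu^\star\bigl(G\notin[z_-,z_+]\bigr)\le q.\tag{B.1}
$$
At least $d$ range returns lie weakly on each side of $z_+$, and likewise for $z_-$. Hence
$$
|z_\pm-\mu^\star|\le\beta.\tag{B.2}
$$

If $z_+=z_-$, visibility with $E=\{z_+\}$ gives $\mu^\star\le z_+$. In step 2 only the last episode can then have $Y_k>0$, so that step contributes at most $B$. In either case the first scale is at most $2\beta$.

**Visibility as optimism.** In a phase with scale $M$, let $X=(G-z_k)/M$ with $G\sim\nu^\star$ and $z_k$ fixed, and take $E=[-1,1]$. The interval $[z_k-M,z_k+M]$ contains $[z_-,z_+]$, so $p\le q$ by (B.1). Visibility gives
$$
\mathbb EX-\mu_E=\frac{b_E}{1-p}\le2a\sqrt{pv_E}\le a(p+v_E)\le a\,\mathbb E\bar X^2.
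$$
Also $\mu_E=\mathbb E[X\mathbf1_{\{|X|\le1\}}]+p\mu_E\le\mathbb E\bar X+2p$, and $p\le\mathbb E\bar X^2$. Therefore
$$
\frac{\mu^\star-z_k}M\le\Psi_k:=\mathbb E\psi(X).\tag{B.3}
$$

**One phase.** Put $F(y)=(1-y/b)^{-2}$ and $x_k=Z_k/M$. Since $e^{-u}$ is affine in $\psi$, the two parts of (4.1) give
$$
\tfrac{16}9\sum_k\bigl[F(\Psi_k)-F(\psi(x_k))\bigr]\le d,
$$
except that the arguments of $\psi$ are rounded. Rounding moves each argument by at most $(H+1)/m=1/T$. The function $\psi$ is $(2b/3)$-Lipschitz, and $F'\le27/(4b)$ on $[-b/3,b/3]$. So each value of $F$ moves by at most $9/(2T)$, and the unrounded sum is at most $\frac9{16}d+9\le d$.

On $[-b/3,b/3]$ we have $1+2y/b\le F(y)\le1+2y/b+6y^2/b^2$. With $|\psi(x)|\le(a+3)|\bar x|$, this yields
$$
\sum_k\bigl[\Psi_k-\psi(x_k)\bigr]\le\tfrac32(a+3)d+(a+3)\sum_k\bar x_k^2.
$$
The stopping rule gives $\sum_k\bar x_k^2\le d+1$. By (B.3),
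$$
\sum_k\Bigl[\frac{\mu^\star-z_k}M-\bar x_k\Bigr]\le\tfrac32(a+3)d+(2a+5)(d+1)\le4(a+3)d.
$$
Now $Y_k=\mu^\star-z_k-Z_k$ and $|Z_k-M\bar x_k|=(|Z_k|-M)^+$. So a phase, complete or cut at time $t$, contributes
$$
\sum_kY_k\le4(a+3)dM+O.\tag{B.4}
$$

**All phases.** By (B.2), the interval $[z_+-M,z_-+M]$ lies within distance $\beta$ of $\mu^\star$, and it contains $\mu^\star$ when $M\ge\beta$. Projection is 1-Lipschitz, so
$$
|Z_k|\le|Y_k|+|Y_{k-1}|+\beta\,\mathbf1\{M<\beta\}.
$$
At most $d$ episodes of a phase have $|Z_k|>M$. Hence $O\le3B$.

Suppose a phase with $M\ge\beta$ is complete. The weights $w_k=|\bar x_k|$ satisfy $v:=\sum w_k^2\ge d$ and $\sum w_k|Z_k|\ge Mv$. After multiplication by $\sqrt{d/v}$ they are admissible in the definition of the norm. This gives $Md\le M\sqrt{dv}\le2B$.

Every complete phase therefore has $M\le2\beta$, and every scale used by time $t$ is at most $4\beta$. The scales at least double, so their sum is at most $8\beta$. Each value of $O$ except the last is at most $d$ times the next scale, so these values sum to at most $8B+3B$.

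By (B.4) the phases contribute at most $[32(a+3)+11]B$. Adding steps 1 and 2 gives $\kappa B$. ∎

## Appendix C. Proof of Theorem 6

**Lemma 11 (Fluctuations).** Consider adaptively chosen episodes, and let $\mathbb E_{k-1}$ condition on the past. For every $M>0$, every event $F$ and every bounded stopping time $\tau$:

(a) $\mathbb E\|(Y_1,\ldots,Y_n)\|_{(d)}\le n\,\omega(d/n)$;

(b) $\mathbb E\max_{t\le\tau}\bigl|\sum_{k\le t}(Y_k-\mathbb E_{k-1}Y_k)\bigr|\le M+3\phi(M)\,\mathbb E\tau$;

(c) $\mathbb E[|Y_k|\mathbf1_F]\le M\,\mathbb P[F]+\phi(M)$.

*Proof.* For $|w|\le1$ we have $|wy|\le Mw^2+\min\{y^2/M,|y|\}$. This gives (a) and (c). For (b), split $Y_k$ according to whether $|Y_k|\le M$. By Doob's $L^2$ inequality the small parts contribute at most $2\sqrt{M\phi(M)\mathbb E\tau}\le M+\phi(M)\mathbb E\tau$. The large parts contribute at most $2\phi(M)\mathbb E\tau$. ∎

Fix a stage, condition on the history at its start, and write $\Omega=\Omega_J$. Since $n\le2^JL$,
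$$
\Omega\ge n\,\omega(d/n)=\inf_M\{dM+n\phi(M)\}.
$$
So the bound in (a) is at most $\Omega$, and the best bound in (b) with $\tau=n$ is at most $3\Omega$. By (c), every policy loses at most $\Omega$ in expected return.

For the analysis, complete all $n$ proposal episodes even if the horizon intervenes. This only adds expected regret. Given the proposal, generate in advance, independently, all $n$ challenger episodes and two infinite sequences of returns of $\hat\pi$. We use the following notation.

- $\hat\Delta$ is the loss of $\hat\pi$ in expected return.
- $\tau$ is the number of candidate pairs started in the stage within the horizon.
- $\Sigma^1_t$ and $\Sigma^2_t$ are the partial sums of $Y-\hat\Delta$ along the two sequences.
- $\mathcal E_1=\bigl|\sum_{\text{proposal}}Y_k\bigr|$ and $\mathcal E_2=\min_{j=1,2}\sup_t\frac n{n+t}|\Sigma^j_t|$.

Apply Theorem 5 and Lemma 11(a) to the proposal, with Lemma 11(c) on the failure event. Then use Lemma 11(b) and $\mathbb E_{k-1}Y_k\ge0$. We obtain
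$$
\mathbb E\sum_{\text{proposal}}Y_k\le(\kappa+1)\Omega,\qquad\mathbb E\mathcal E_1\le(\kappa+4)\Omega.\tag{C.1}
$$
Next apply Doob's maximal inequality to the martingale $(\Sigma^j_t)_{t\le n}$ and to the reverse martingale $(\Sigma^j_t/t)_{t\ge n}$. Given the proposal,
$$
\mathbb P\Bigl[\sup_t\frac n{n+t}|\Sigma^j_t|>y\Bigr]\le\frac{2\,\mathbb E|\Sigma^j_n|}y\le\frac{6\Omega}y.
$$
The two sequences are conditionally independent, so $\mathbb E\mathcal E_2\le\int_0^\infty\min\{1,(6\Omega/y)^2\}\,dy=12\Omega$.

After $t$ pairs, ledger $j$ has average
$$
\mu^\star-\frac{\sum_{\text{proposal}}Y_k+t\hat\Delta+\Sigma^j_t}{n+t}.\tag{C.2}
$$
Hence, throughout the stage,
$$
n(\mu^\star-\theta)\le\mathcal E_1+\mathcal E_2+\tau\hat\Delta.\tag{C.3}
$$
Finally, for $t\ge4\kappa^2d$, (4.2) shows that the all-ones vector of length $t$ has norm at most $t/(2\kappa)$. For such $t$, the function $f_t$ is increasing, with slopes between $t/2$ and $3t/2$.

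**Lemma 12 (Cost of a stage).** The expected regret of the stage is at most $5\kappa\Omega+4\,\mathbb E[\tau\hat\Delta]$. For every $M>0$,
$$
\mathbb E[\tau\hat\Delta]\le2\kappa\Omega+2M+6\phi(M)\,\mathbb E[\tau\mathbf1\{\hat\Delta>0\}].
$$

*Proof.* Let $B$ be the norm $\|\cdot\|_{(d)}$ of the $n$ challenger values $Y_k$. Suppose the last challenger episode played has number $t+1$. If $t<4\kappa^2d$, then $\sum_{k\le t}Y_k\le2\kappa B$ by (4.2). Otherwise $f_t(\theta)\le0$ at that moment, so
$$
\sum_{k\le t}Y_k\le\kappa B+f_t(\mu^\star)\le\kappa B+\tfrac32n(\mu^\star-\theta)^+.
$$
The last episode adds at most $B$. By (C.3), the challenger's realized regret is at most
$$
(2\kappa+1)B+\tfrac32(\mathcal E_1+\mathcal E_2+\tau\hat\Delta).
$$
The candidate's expected regret is at most $2\,\mathbb E[\tau\hat\Delta]$. With (C.1), the total is at most $(4.5\kappa+26)\Omega+3.5\,\mathbb E[\tau\hat\Delta]$. This proves the first claim.

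For the second, condition on a proposal with $\hat\Delta>0$. There are two cases.

*The plans $\hat\pi$ and $\pi^\star$ agree on $\hat{\mathcal S}$.* They act identically until they meet a junction outside $\hat{\mathcal S}$, which happens with a common probability $\rho$. Lemma 11(c), applied to both plans, gives $\hat\Delta\le2M\rho+2\phi(M)$. Such a meeting ends the stage, so $\rho\,\mathbb E\tau\le1$. Thus $\hat\Delta\,\mathbb E\tau\le2M+2\phi(M)\mathbb E\tau$.

*The plans differ somewhere on $\hat{\mathcal S}$.* The challenger's menu then covers $\pi^\star$. By Theorem 5, $f_t(\mu^\star)\le0$ for all $t\le n$, except with probability $1/T$. Outside that exception, a pair is played only when $\theta>\mu^\star$. Applying (C.2) just before the last pair gives
$$
(\tau-1)\hat\Delta\le\mathcal E_1+\sum_{j=1,2}\max_{t\le\tau}|\Sigma^j_t|.
$$
On the exception use $\tau\le T$. Given the challenger's episodes, $\tau$ is a stopping time for the pairs. Lemma 11(b) therefore yields
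$$
\hat\Delta\,\mathbb E\tau\le\mathcal E_1+2\hat\Delta+2M+6\phi(M)\mathbb E\tau.
$$

Average over the proposal, using (C.1) and $\hat\Delta\le\Omega$. ∎

**Lemma 13 (Late stages last).** A stage $J\ge\bar J$, once started, is the last one with probability at least $3/4$.

*Proof.* This is clear if $n=T$. Otherwise $n=2^JL$ and $J\ge J^\star$. Since $J2^{-J}$ is nonincreasing,
$$
\Omega=n\,\omega(d/n)\le\frac{n\Delta}{50\kappa}.\tag{C.4}
$$
Apply (4.2) and Lemma 11(a) to $n$ plays of a plan with loss $\Delta$. This gives $n\Delta\le\max\{1,\sqrt{n/d}\}\,\Omega$, so $n\ge4\kappa^2d$.

**The candidate is correct.** For $z\in\mathcal S^\star$, let $\rho_z$ be the probability that $\pi^\star$ reaches $z$. Changing $\pi^\star$ at $z$ alone loses at least $\Delta$. By Lemma 11(c) it loses at most $2\omega(\rho_z)$, so (C.4) gives $\rho_z>d/n$. The same comparison shows that every other action at $z$ has Bellman gap at least $\Delta/\rho_z$.

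Let $n^-_z$ count the proposal episodes whose first deviation from $\pi^\star$ occurs at $z$. Let $n^+_z$ count those that reach $z$ and follow $\pi^\star$ up to and including $z$. Put $\Xi=\sum_{z\in\mathcal S^\star}n^-_z/\rho_z$. Expected regret is the expected sum of the Bellman gaps of the actions taken. So (C.1) gives $\Delta\,\mathbb E\Xi\le2\kappa\Omega$, and $\mathbb P[\Xi\ge n/4]\le8/50$.

Fix $z=(h,s)$ and define $\zeta_k$ for episode $k$ as follows. If its first deviation occurs at a junction $z'$ at or before step $h$, let $\zeta_k$ be the probability that $\pi^\star$ leads from $z'$ to $z$. This is at most $\rho_z/\rho_{z'}$. Otherwise let $\zeta_k=\mathbf1\{s_h=s\}$. Then
$$
\sum_k\zeta_k\le n^+_z+\rho_z\Xi.
$$
By optional stopping, $\zeta_k\in[0,1]$ has conditional mean $\rho_z$. Chernoff's bound gives $\sum_k\zeta_k\ge n\rho_z/2$ for all $z$, except with probability $Ne^{-d/8}\le1/100$. If also $\Xi<n/4$, then
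$$
n^+_z>n\rho_z/4>n^-_z\qquad\text{for every }z\in\mathcal S^\star.
$$
Induction on $h$ now shows that $\hat{\mathcal S}=\mathcal S^\star$ and that $\hat\pi=\pi^\star$ on this set.

**The candidate is kept.** Suppose the candidate is correct in this sense. Then $\hat\Delta=0$, and almost surely it meets no junction outside $\hat{\mathcal S}$. Each restriction in the challenger's menu defines an MDP whose optimal plan differs from $\pi^\star$ on $\mathcal S^\star$. So every challenger episode has $\mathbb E_{k-1}Y_k\ge\Delta$.

Let $B$ be as in the proof of Lemma 12, and let $\mathcal E_3=\bigl|\sum_{k\le n}(Y_k-\mathbb E_{k-1}Y_k)\bigr|$ over the challenger's episodes. By (C.3), every value that $\theta$ takes satisfies
$$
f_n(\theta)\ge n\Delta-\bigl[\mathcal E_3+\kappa B+\tfrac32(\mathcal E_1+\mathcal E_2)\bigr].
$$
The bracket has mean at most $(2.5\kappa+27)\Omega\le3\kappa\Omega$. By (C.4) it is below $n\Delta$ except with probability $3/50$. In that case an $(n+1)$th challenger episode is never called for.

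The three failure probabilities sum to less than $1/4$. ∎

*Proof of Theorem 6.* We may assume $\Omega_{\bar J}>0$, since otherwise no policy has any loss. Let $p_J$ be the probability that stage $J$ starts. Lemma 13 gives $p_{\bar J+i}\le4^{-i}$. Also $\Omega_{J+1}\le2\Omega_J$, because $J2^{-J}$ is nonincreasing. Hence
$$
\bar\Omega:=\sum_Jp_J\Omega_J\le2\sum_{J\le\bar J}\Omega_J,\qquad\sum_Jp_J\le\bar J+1.
$$
Let $\mathcal W$ and $\mathcal T$ be the expected sums over all stages of $\tau\hat\Delta$ and of $\tau\mathbf1\{\hat\Delta>0\}$. Lemma 12 gives
$$
R_T\le5\kappa\bar\Omega+4\mathcal W,\qquad
\mathcal W\le2\kappa\bar\Omega+2M(\bar J+1)+6\phi(M)\mathcal T.
$$
Choose $M$ with $135N\bar JL\,M+2^{\bar J}L\,\phi(M)\le2\Omega_{\bar J}$.

If $\bar J=J_T$, then $\mathcal T\le T\le2^{\bar J}L$, and so $\mathcal W\le2\kappa\bar\Omega+12\Omega_{\bar J}$.

If $\bar J=J^\star$, then $6\phi(M)\le\Delta/2$. Every suboptimal plan loses at least $\Delta$, so $\Delta\mathcal T\le\mathcal W$. Hence $\mathcal W\le4\kappa\bar\Omega+8\Omega_{\bar J}$.

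In both cases,
$$
R_T\le21\kappa\bar\Omega+48\Omega_{\bar J}\le45\kappa\sum_{J\le\bar J}\Omega_J.\qquad∎
$$
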